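# Exact Truncation and Orthogonal Splitting in Time-Optimal Control with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\dot z=Az+Bu$ be a controllable system with no eigenvalue in the open right half-plane, and let $u$ take values in a compact convex neighborhood $U$ of the origin. We find all triples $(A,B,U)$ for which every initial state has one control that is time optimal for the origin and for all Euclidean balls centered there. The matrix $A$ must be normal. The set $BU$ must be invariant under the rotations generated by $A-A^\top$, and it must be a product of *self-centered* bodies over the eigenspaces of $A+A^\top$. A body is self-centered if the point of least norm of each exposed face is an outer normal at that point. These conditions are also sufficient, and they hold exactly when all sublevel sets of the minimum-time function are self-centered. We also characterize the weaker property that involves only small balls. It is equivalent to the first when $U$ is smooth or strictly convex, but not when $U$ is a square. For a Euclidean ball $U$ we recover the radial rigidity theorem of Quan, Wang, Wang and Yan.

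## 1. Introduction

**The problem.** Quan, Wang, Wang and Yan [6] asked when a terminal tolerance merely stops a time-optimal control earlier. For controls bounded in the Euclidean norm, they proved that this happens only for isotropic systems. We ask which constraint sets, together with which dynamics, allow it.

Consider
$$\dot z=Az+Bu,\qquad z(0)=x\in\mathbb R^n,\qquad u(t)\in U\subset\mathbb R^m .\tag{1.1}$$
The following hypotheses are in force throughout.

- **(H1)** Every eigenvalue of $A$ has nonpositive real part.
- **(H2)** $\operatorname{rank}(B,AB,\dots,A^{n-1}B)=n$.
- **(H3)** $U$ is compact and convex, and $0\in\operatorname{int}U$.

Let $|\cdot|$ be the Euclidean norm. For $0\le\varepsilon<|x|$, the problem $(P_{\varepsilon,x})$ is to achieve $|z|\le\varepsilon$ in least time. Its optimal time $T^*_\varepsilon(x)$ is finite, since under (H1)–(H3) every state can be steered to the origin [8]. Put $V_0(x)=T_0^*(x)$ and $V_0(0)=0$. Optimal controls need not be unique, so we formulate global and local exact truncation as follows.

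- **(GT)** For every $x\neq0$, some control is optimal for all $(P_{\varepsilon,x})$ with $0\le\varepsilon<|x|$.
- **(LT)** For every $x\ne0$ there is $\varepsilon_x>0$ such that some control is optimal for all $(P_{\varepsilon,x})$ with $0\le\varepsilon<\varepsilon_x$.

For the Euclidean unit ball, optimal controls are unique and (LT) is the exact truncation property of [6]. Both properties depend on $B$ and $U$ only through $K:=-BU$. By measurable selection, we may write the system as
$$\dot z=Az-v,\qquad v(t)\in K .\tag{1.2}$$

**Motivation and significance.** In [6] the constraint and the targets are both round. There (LT), (GT) and radiality of $V_0$ are each equivalent to
$$BB^\top=\beta I_n,\qquad A+A^\top=2aI_n\qquad(\beta>0,\ a\le0).$$
Radiality cannot be the general explanation. If $A$ and $B$ are diagonal and $U$ is a cube, each coordinate can be driven to zero at full speed and then held there. This control serves every tolerance, however unequal the coefficients are. We show that every system with (GT) is an orthogonal product of a similar kind, and we identify the possible factors.

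**Main results.** For a compact convex set $C$, write
$$h_C(p)=\max_{y\in C}\langle p,y\rangle,\qquad F_C(p)=\{y\in C:\langle p,y\rangle=h_C(p)\}.$$
The *nearest point* of a closed convex set is its point of least norm. A *body* in a subspace $E$ is a compact convex neighborhood of $0$ in $E$; by default $E=\mathbb R^n$. Faces are nonempty and are not assumed to be exposed.

A nonzero point $w\in C$ is a *foot* of $C$ if $h_C(w)=|w|^2$. A body $C$ in $E$ is *self-centered* if the nearest point of $F_C(p)$ is a foot for every $p\in E\setminus\{0\}$. Euclidean balls and rectangular boxes centered at $0$ are examples.

**Theorem 1.1 (Global truncation).** *Under (H1)–(H3), the following are equivalent.*

*(i) Property (GT) holds.*

*(ii) The matrix $A$ is normal and, with $D=\frac12(A+A^\top)$ and $S=\frac12(A-A^\top)$,*
$$K=K_1+\dots+K_\ell,\qquad e^{St}K=K\quad(t\in\mathbb R),\tag{1.3}$$
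*where $E_1,\dots,E_\ell$ are the eigenspaces of $D$ and $K_j$ is a self-centered body in $E_j$.*

*(iii) For every $T>0$, the body $\{x:V_0(x)\le T\}$ is self-centered.*

The local property permits oblique products.

**Theorem 1.2 (Local truncation).** *Under (H1)–(H3), property (LT) holds if and only if both of the following conditions do.*

*(a) $K$ is a self-centered body in $\mathbb R^n$. Moreover $A=D+S$, where $DS=SD$, $S^\top=-S$, and $D$ is diagonalizable over $\mathbb R$. Finally, (1.3) holds with bodies $K_j$ in the eigenspaces $E_j$ of $D$, which need not be orthogonal.*

*(b) Let $G$ be any proper face of $K$, let $w$ be its nearest point, and let $P$ be the orthogonal projection onto $\operatorname{span}(G-G)$. Then the solution of*
$$y'=w-(I-P)Dy,\qquad y(0)=0,\tag{1.4}$$
*satisfies $w+PDy(\tau)\in G$ and $G\subset F_K(y(\tau))$ for all sufficiently small $\tau>0$.*

In particular, no choice of $U$ gives (LT) when $\operatorname{rank}B<n$.

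**Corollary 1.3 (Optimal time and feedback).** *Assume (GT). Let $a_j$ be the eigenvalue of $D$ on $E_j$, let $x_j$ be the component of $x$ in $E_j$, and let $\|\cdot\|_{K_j}$ be the gauge of $K_j$. Then*
$$V_0(x)=\max_j\int_0^{\|x_j\|_{K_j}}\frac{dr}{1-a_jr}.$$
*The control $v$ that is optimal for all tolerances is unique a.e. on $(0,V_0(x))$, and $v(t)$ is the nearest point of $F_K(z(t))$. On this interval $e^{-St}v(t)$ is piecewise constant, with at most $n-1$ switches.*

**Corollary 1.4 (When local implies global).**

*(i) Suppose that $K$ is not the sum of two convex sets of positive dimension lying in complementary subspaces. Then (LT) and (GT) are equivalent. They hold exactly when $K$ is a self-centered body and $A=aI_n+S$, with $S^\top=-S$ and $e^{St}K=K$ for all $t$.*

*(ii) Suppose that $n\ge2$ and that $U$ is smooth or strictly convex. Then each property holds exactly when $K$ is a Euclidean ball of $\mathbb R^n$ centered at $0$ and $A+A^\top$ is scalar.*

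A matrix $\Gamma$ is *diagonally dominant* if $\Gamma_{kk}\ge\sum_{i\ne k}|\Gamma_{ki}|$ for all $k$, and *strictly* so if all these inequalities are strict.

**Corollary 1.5 (Independent actuator bounds).** *Let $m=n$ and $U=[-1,1]^n$.*

*(i) If (LT) holds, then $B$ is invertible, $B^{-1}AB$ is diagonal, and $B^\top B$ is diagonally dominant.*

*(ii) If these three conditions hold and the dominance is strict, then (LT) holds.*

*(iii) (GT) holds if and only if these three conditions hold and $A=A^\top$.*

**Relation to previous work.** The closest work is [6], whose rigidity theorem is the case of a Euclidean ball $U$. From it we take the question, and the idea of prescribing an adjoint direction and then shrinking the target. Time optimality of radial feedback for norm-invariant systems goes back to Athans, Falb and Lacoss [1].

Self-centered bodies appear under another description in nonlinear spectral theory, where a foot of $C$ is an eigenvector of $\partial h_C$. Burger, Gilboa, Moeller, Eckardt and Cremers [4] showed that the gradient flow of a polyhedral seminorm agrees with its variational regularization path under a condition called (MINSUB). They also identified diagonal dominance as a sufficient condition for $\ell^1$-type seminorms. Bungert, Burger, Chambolle and Novaga [3, Theorem 4.5] proved this agreement whenever the minimal subgradients are eigenvectors. See [5] for total variation on graphs.

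In control language, [3] gives (ii)$\Rightarrow$(i) of Theorem 1.1 for $A=0$ and $K=-K$. Parts (i) and (ii) of Lemma 2.3 below are essentially theirs, and our sufficiency proof for (GT) reduces to them by changes of time.

**Novelty and contributions.**

*The question.* We treat the constraint set as an unknown together with the drift. The first is fixed in [6], and the second is absent from [3, 4, 5].

*The results.* To our knowledge, the splitting forced by a general drift, the sublevel-set criterion and the local classification are new. They require no smoothness, symmetry or uniqueness of controls. They also show that two conclusions of [6], radiality and the passage from small to all tolerances, both fail for a square.

*The method.* The expansions in [6] use an explicit formula for the optimal control, which is not available here. We start from relative interior points of faces of the controllable sets, where every optimal control detects the whole face. This forces the adjoint orbits of regular normals to have exactly exponential length, and the splitting follows.

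## 2. Lemmas on faces and feet

Write $J=h_K$ and $F=F_K$. For a control $v$, put
$$X(t)=\int_0^te^{-As}v(s)\,ds,\qquad\text{so that}\qquad z(t)=e^{At}(x-X(t)).$$
Let $\mathcal C(t)$ be the compact convex set of all such $X(t)$, and write $F_t=F_{\mathcal C(t)}$. Let $\rho_x(t)$ be the least norm of a point of $e^{At}(x-\mathcal C(t))$.

**Proposition 2.1 (Standard facts).** *Let $0<t<T$ and $x\ne0$.*

*(i) $\mathcal C(T)=\{V_0\le T\}$ is a body with boundary $\{V_0=T\}$. Also $\mathcal C(t)/t\to K$ as $t\downarrow0$, and*
$$h_{\mathcal C(T)}(p)=\int_0^TJ(e^{-A^\top s}p)\,ds,\qquad \mathcal C(T)=\mathcal C(t)+e^{-At}\mathcal C(T-t).\tag{2.1}$$

*(ii) $X(t)\in F_t(p)$ if and only if $v(s)\in F(e^{-A^\top s}p)$ for a.e. $s<t$.*

*(iii) $T_\varepsilon^*(x)$ is the first time at which $\rho_x=\varepsilon$. A control is optimal for $(P_{\varepsilon,x})$ exactly when $|z|=\rho_x$ at that time. Moreover,*
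$$|z(t)|=\rho_x(t)\iff X(t)\in F_t\big(e^{A^\top t}z(t)\big).\tag{2.2}$$

*(iv) If $K$ is a body, then $\varepsilon\mapsto T^*_\varepsilon(x)$ is continuous for small $\varepsilon\ge0$.*

*Proof.* Maximizing under the integral gives (ii) and the support function. Splitting the integral gives the second formula in (2.1). By (H3), $J(q)>0$ unless $B^\top q=0$. By (H2) and analyticity, the integrand in (2.1) therefore has only isolated zeros when $p\ne0$. So $h_{\mathcal C(T)}(p)$ is positive, continuous and strictly increasing in $T$, and the rest of (i) follows.

The function $\rho_x$ is continuous, starts at $|x|$, and vanishes at $V_0(x)$. The equivalence (2.2) is the variational inequality for a nearest point. This gives (iii).

If $K$ contains the centered ball of radius $2c$, the feedback $v=2cz/|z|$ gives $\frac{d}{dt}|z|\le-c$ near the origin. Hence $0\le T^*_{\varepsilon'}(x)-T^*_\varepsilon(x)\le(\varepsilon-\varepsilon')/c$ for small $\varepsilon'<\varepsilon$. ∎

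A vector $p\neq0$ is a *regular normal* of a body $C$ if the normal cone at some point of $C$ is the ray $\mathbb R_+p$. In that case $F_C(p)\subset F_C(q)$ implies $q\in\mathbb R_+p$. We use three facts from convexity.

- **(C1)** A face of $C$ that meets the relative interior of a convex subset of $C$ contains that subset. The relative interiors of the faces partition $C$ [7, Theorems 18.1 and 18.2].
- **(C2)** A body is the intersection of its supporting half-spaces with regular normals [7, Theorem 18.8]. In particular, its regular normals span $\mathbb R^n$.
- **(C3)** A regular normal of $C$ is a regular normal of any body $C+C'$ with $C'$ compact and convex. Indeed, the normal cone at $y+y'$ is the intersection of the normal cones at $y$ and $y'$.

**Lemma 2.2 (Removing a small summand).** *Let $G$ be compact and convex, and let $x\in\operatorname{ri}G$. There is $r>0$ such that, whenever $G=G'+G''$ with $G',G''$ compact and convex and $\operatorname{diam}G''\le r$, we have $x-G''\subset\operatorname{ri}G'$.*

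*Proof.* Let $N$ be the closed unit ball of $L=\operatorname{span}(G-G)$, and choose $r$ with $x+2rN\subset G$. Both $G'-G'$ and $G''-G''$ lie in $L$. For $g\in G''$,
$$x-g+2rN\subset G'+(G''-g)\subset G'+rN .$$
Comparing support functions gives $x-g+rN\subset G'$. ∎

We next recall a theorem of Brezis [2, Theorems 3.1 and 3.2], applied to $\partial h_C=F_C$. The inclusion
$$\dot\zeta\in-F_C(\zeta),\qquad\zeta(0)=x,\tag{2.3}$$
has a unique Lipschitz solution. Its right derivative is $-w(t)$, where $w(t)$ is the nearest point of $F_C(\zeta(t))$. The function $w$ is right-continuous, and $\frac d{dt}h_C(\zeta)=-|w|^2$ a.e.

**Lemma 2.3 (Steepest descent).** *Let $C$ be a self-centered body in a space of dimension $d$.*

*(i) For all $t\ge0$, $\zeta(t)$ is the nearest point of $x-tC$. In particular, $\zeta$ first vanishes at time $\|x\|_C$.*

*(ii) Before that time, $w$ takes at most $d$ values, each on an interval.*

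*(iii) Every proper face $G$ of $C$ contains a foot $w_G$ with $G\subset F_C(w_G)$. This foot is the nearest point of $\operatorname{aff}G$. In particular, each regular normal is a positive multiple of a foot.*

*Proof.* Since $\frac d{dt}|\zeta|=-h_C(\zeta)/|\zeta|$, the solution first vanishes at a finite time $\theta$ and then stays at $0$. For $s<\theta$,
$$0=h_C(\zeta(s))-\langle w(s),\zeta(s)\rangle=\int_s^\theta\big(|w(r)|^2-\langle w(s),w(r)\rangle\big)\,dr .$$
The integrand is right-continuous, and it is nonnegative because $w(r)$ is a foot. Hence
$$\langle w(s),w(r)\rangle=|w(r)|^2,\qquad s\le r<\theta .\tag{2.4}$$
Integrating over $r\in(t,\theta)$ gives $w(s)\in F_C(\zeta(t))$ for $s\le t<\theta$. Thus $x-\zeta(t)\in tF_C(\zeta(t))$, which proves (i) for $t<\theta$. For $t\ge\theta$ we have $x\in\theta C\subset tC$.

By (2.4), $|w(s)-w(r)|^2=|w(s)|^2-|w(r)|^2$ for $s\le r$, so each value is taken on an interval. If $w_1,\dots,w_k$ are distinct values in order of occurrence, then $w_1-w_2,\dots,w_{k-1}-w_k,w_k$ are nonzero and pairwise orthogonal. This proves (ii).

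For (iii), take $x\in\operatorname{ri}G$, so that $\theta=1$. Then $x$ is a convex combination, with positive weights, of all the values $w_1,\dots,w_k$. Since $G$ is a face, $w_k\in G$. By (2.4), $x\in F_C(w_k)$, and (C1) gives $G\subset F_C(w_k)$. Hence $w_k\perp G-G$. The last assertion is the case $G=F_C(p)$. ∎

Conversely, if $C$ is a body, $p\neq0$ and $w\in F_C(p)\subset F_C(w)$, then $w$ is a foot and is the nearest point of $F_C(p)$.

**Lemma 2.4 (Curves of feet).** *Let $p(t)$ be a $C^1$ curve of positive multiples of feet of a body $C$. Then $h_C(p(t))/|p(t)|$ is constant, and*
$$|p|^2\langle y,p'\rangle=\langle y,p\rangle\langle p,p'\rangle\qquad\text{for all }y\in F_C(p(t)).\tag{2.5}$$

*Proof.* For $y\in F_C(p(t))$, the function $s\mapsto h_C(p(s))-\langle y,p(s)\rangle$ has a minimum at $t$. So wherever the locally Lipschitz function $h_C\circ p$ is differentiable, its derivative equals $\langle y,p'\rangle$ for every such $y$. Choosing the foot $y=h_C(p)p/|p|^2$ gives $(\log h_C(p))'=(\log|p|)'$ a.e. The ratio is therefore constant. Consequently $h_C\circ p$ is differentiable everywhere, and (2.5) follows. ∎

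**Lemma 2.5 (Continuous symmetries are rotations).** *If $C$ is a self-centered body and $e^{St}C=C$ for all $t$, then $S^\top=-S$.*

*Proof.* Put $g_t=e^{St}$. If $w$ is a foot, then $\langle w,g_tw\rangle$ is maximal at $t=0$, so $\langle w,Sw\rangle=0$.

Let $G$ be a proper face. Let $y_t$ be the unique minimizer of $|g_ty|^2$ on $\operatorname{aff}G$, and let $\mu(t)$ be the minimum. Both are smooth in $t$. By Lemma 2.3(iii) for the face $g_tG$, we have $y_t\in G$, and $g_ty_t$ is a foot. Hence $\mu'(t)=2\langle g_ty_t,Sg_ty_t\rangle=0$.

Fix $t$ and put $f(y)=|g_ty|^2-|y|^2$. We show by induction on $\dim G$ that $f=0$ on $G$. In dimension zero this is the constancy of $\mu$. In positive dimension, the induction hypothesis gives $f=0$ on the relative boundary of $G$.

Suppose that $y_0\ne y_t$. Since $\mu(t)=\mu(0)$, we have $f(y_0)>0>f(y_t)$. The chord of $G$ through these points then carries three zeros of $f$: its two endpoints and a point between $y_0$ and $y_t$. This is impossible for a nonzero polynomial of degree at most two.

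Thus $y_0=y_t$, and $f$ vanishes at $y_0$ together with its derivative along $\operatorname{aff}G$. Every other point of $G$ lies on a segment from $y_0$ to a relative boundary point. On that segment $f$ has a double zero and a further zero, so it vanishes identically. This completes the induction.

The proper faces cover $\partial C$, so $g_t$ is an isometry. ∎

## 3. Splitting lemmas and proofs of the theorems

For $p\neq0$, write $p(t)=e^{-A^\top t}p$. Both necessity arguments pass through the following property.

**(E)** For every $t_0>0$ and every regular normal $p$ of $\mathcal C(t_0)$, there are constants $a,c$ such that
$$|p(t)|=e^{-at}|p|\quad(t\in\mathbb R),\qquad J(p(t))=ce^{-at}\quad(t>t_0).$$

Lemmas 3.1 and 3.2 derive (E) from (LT) and from statement (iii) of Theorem 1.1. Lemma 3.3 turns (E) into a splitting, which leads to Theorem 1.2. Lemmas 3.4 and 3.5 then give Theorem 1.1.

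**Lemma 3.1.** *Assume (LT). Then $K$ is a body and (E) holds. Moreover, for all $p\ne0$ and $T>0$ there is $w$ with*
$$w\in F(p(T)),\qquad F_T(p)\subset F_T\big(e^{A^\top T}w\big).\tag{3.1}$$

*Proof.* *Step 1. Proof of (3.1).* Choose $x\in\operatorname{ri}F_T(p)$, so that $V_0(x)=T$. Let $v$ be the control given by (LT). Since $X(T)=x$, we have $v(s)\in F(p(s))$ for a.e. $s<T$.

By (2.1), $F_T(p)=F_t(p)+G''$, where $G''$ contains $x-X(t)$ and has diameter $O(T-t)$. Lemma 2.2 gives $X(t)\in\operatorname{ri}F_t(p)$ for $t$ near $T$.

Put $t_\varepsilon=T_\varepsilon^*(x)$. For small $\varepsilon$ we have $|z(t_\varepsilon)|=\varepsilon$, and $z\ne0$ on $[0,T)$. Hence $t_\varepsilon\uparrow T$ as $\varepsilon\downarrow0$. By (2.2) and (C1),
$$F_t(p)\subset F_t\big(e^{A^\top t}z(t)\big)\qquad\text{for }t=t_\varepsilon\text{ and small }\varepsilon>0.\tag{3.2}$$

Furthermore,
$$z(t)=\int_t^Te^{A(t-s)}v(s)\,ds,\qquad\langle z(t),p(t)\rangle=\int_t^TJ(p(s))\,ds .$$
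So along some sequence $\varepsilon\to0$, the quotient $z(t_\varepsilon)/(T-t_\varepsilon)$ tends to a point $w\in F(p(T))$. Rescaling the normal in (2.2) and passing to the limit gives $x\in F_T(e^{A^\top T}w)$. Now (C1) yields (3.1).

*Step 2. $K$ is a body.* Let $p$ be a regular normal of $\mathcal C(t_0)$, and let $T>t_0$. By (C3), $p$ is a regular normal of $\mathcal C(t)$ for every $t>t_0$. Thus (3.2) gives
$$z(t_\varepsilon)\in\mathbb R_+\,p(t_\varepsilon)\qquad\text{for small }\varepsilon>0,\tag{3.3}$$
and so $w\in\mathbb R_+p(T)$.

Except for isolated values of $T$, we have $J(p(T))>0$. Then $w\neq0$, and hence $p(T)\in\operatorname{Ran}B$. By analyticity this inclusion holds for every real $T$, in particular for $T=0$. By (C2), $\operatorname{Ran}B=\mathbb R^n$, so $K$ is a body.

It follows that $w\ne0$ for every $T>t_0$. Thus $p(T)$ is a positive multiple of a foot of $K$, and Lemma 2.4 shows that $J(p(t))/|p(t)|$ is constant on $(t_0,\infty)$.

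*Step 3. The length of $p(t)$ is exponential.* Keep $p$ as in Step 2 and fix $T>t_0$. By Proposition 2.1(iv), the times in (3.3) fill an interval $(t_1,T)$ with $t_1>t_0$. On it $z(t)=\lambda(t)p(t)$, where $\lambda$ is positive and Lipschitz. Put $H=A+A^\top$ and $k(t)=|p(t)|^2$. Then, almost everywhere,
$$v=\lambda Hp-\lambda'p,\qquad k'=-\langle Hp,p\rangle,\qquad k''=-2\langle Hp,p'\rangle .$$
Consequently
$$\langle v,p\rangle=-\lambda k'-\lambda'k,\qquad 2\langle v,p'\rangle=-\lambda k''-\lambda'k' .$$
Since $v(t)\in F(p(t))$, formula (2.5) gives $2k\langle v,p'\rangle=k'\langle v,p\rangle$. The terms in $\lambda'$ cancel, leaving $kk''=(k')^2$. By analyticity, $\log k$ is affine on $\mathbb R$. Together with Step 2, this proves (E). ∎

**Lemma 3.2.** *If every $\mathcal C(T)$ is self-centered, then (E) holds.*

*Proof.* Let $p$ be a regular normal of $\mathcal C(t_0)$. For $0\le s\le T-t_0$, the vector $p(-s)$ is a regular normal of $e^{-As}\mathcal C(t_0)$, which is a summand of $\mathcal C(T)$. By (C3) and Lemma 2.3(iii), it is a positive multiple of a foot of $\mathcal C(T)$.

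Put $\psi(t)=J(p(t))$ and $\kappa(s)=|p(-s)|/|p|$. Lemma 2.4 and (2.1) give
$$\int_0^T\psi(r-s)\,dr=\kappa(s)\int_0^T\psi(r)\,dr,\qquad T\ge s+t_0 .$$
Differentiating in $T$, we obtain $\psi(t)=\kappa(s)\psi(t+s)$ for $t>t_0$ and $s\ge0$. Since the zeros of $\psi$ are isolated, it has none in $(t_0,\infty)$. Hence $\kappa(s+s')=\kappa(s)\kappa(s')$, so $\kappa(s)=e^{as}$ and $\psi(t)=ce^{-at}$ for $t>t_0$. The formula for $|p(t)|$ extends to $\mathbb R$ by analyticity. ∎

Call the system *split* if $A=D+S$ with $DS=SD$, the matrix $D$ is diagonalizable over $\mathbb R$, and (1.3) holds with bodies $K_j$ in the eigenspaces $E_j$ of $D$. The group $e^{St}$ is then bounded, so by (H1) the eigenvalues of $D$ satisfy $a_1<\dots<a_\ell\le0$. Let $\Pi_j$ be the spectral projections of $D$. Let $W_j=\operatorname{Ran}\Pi_j^\top$ be the eigenspaces of $D^\top$.

**Lemma 3.3.** *If (E) holds, the system is split, and each regular normal of each $\mathcal C(t_0)$ lies in some $W_j$.*

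*Proof.* *Step 1. Construction of $D$ and $S$.* For real $a$, consider the space of all $p$ for which $e^{at}p(t)$ is bounded on $\mathbb R$. It is invariant under $A^\top$. It lies in the sum of the generalized eigenspaces of $A^\top$ for the eigenvalues with real part $a$, so these spaces are independent. By (E), every regular normal of $\mathcal C(t_0)$ belongs to one of them, and by (C2) they span $\mathbb R^n$.

Denote the nonzero ones by $W_j$ and their exponents by $a_j$. Define $D$ by $D^\top=a_jI$ on $W_j$, and put $S=A-D$. Then $DS=SD$, and $e^{St}$ is bounded on $\mathbb R$.

*Step 2. The product structure.* For $p\in W_j$ we have $\langle p,y\rangle=\langle p,\Pi_jy\rangle$. By (C2), $\mathcal C(t_0)$ is therefore defined by inequalities each involving a single component. Hence $\mathcal C(t_0)=\sum_j\Pi_j\mathcal C(t_0)$. Dividing by $t_0$ and letting $t_0\downarrow0$ gives $K=\sum_jK_j$, where $K_j=\Pi_jK$.

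*Step 3. Invariance.* Let $p\in W_j$ be a regular normal of $\mathcal C(t_0)$. By (E), $J(e^{-S^\top t}p)$ is constant for $t>t_0$. A bounded one-parameter group returns arbitrarily close to the identity at arbitrarily large times. So this function is constant on $\mathbb R$. By (2.1),
$$h_{\mathcal C(t_0)}\big(e^{S^\top t}p\big)=\int_0^{t_0}e^{-a_js}J\big(e^{S^\top(t-s)}p\big)\,ds=h_{\mathcal C(t_0)}(p).$$
Now (C2) gives $e^{St}\mathcal C(t_0)\subset\mathcal C(t_0)$ for all real $t$, and the limit used in Step 2 gives $e^{St}K=K$.

Finally, $\operatorname{Ran}B=\operatorname{span}K$ is invariant under $S$ and all $\Pi_j$, and hence under $A$. By (H2) it equals $\mathbb R^n$. So each $K_j$ is a body in $E_j$. ∎

For a split system, put
$$\phi_j(t)=\int_0^te^{-a_js}\,ds,\qquad\Phi(t)=\sum_j\phi_j(t)\Pi_j .$$
The face $F(p)=\sum_jF_{K_j}(\Pi_j^\top p)$ does not change when the components $\Pi_j^\top p$ are multiplied by positive numbers. With (1.3), this gives
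$$\mathcal C(t)=\Phi(t)K,\qquad F_t(p)=\Phi(t)F(p),\qquad F\big(e^{A^\top t}p\big)=e^{-St}F(p).\tag{3.4}$$
If also $S^\top=-S$, the substitution $(z,v)\mapsto(e^{-St}z,e^{-St}v)$ preserves the constraint and all targets. We may then assume that $A=D$.

**Proof of Theorem 1.2.** *Step 1. (LT) implies (a).* By Lemmas 3.1 and 3.3, the system is split. Given $\xi\ne0$, apply (3.1) with $T=1$ and $p=e^{A^\top}\xi$. By (3.4), $w\in F(\xi)\subset F(w)$. So $K$ is self-centered, and Lemma 2.5 gives $S^\top=-S$.

In the remaining steps we assume (a) and take $A=D$. Each face of $K$ has the form $G=\sum_jG_j$, with $G_j$ a face of $K_j$. Therefore
$$\Phi(T)G=\Phi(t)G+(\Phi(T)-\Phi(t))G,\qquad0<t<T.\tag{3.5}$$
For a proper face $G$, Lemma 2.3(iii) gives $(I-P)g=w$ for all $g\in G$.

*Step 2. (LT) implies (b).* Let $G$ be a proper face. Choose $T>0$ and $x\in\operatorname{ri}\Phi(T)G$, and let $v$ be the control given by (LT). The average of $\Pi_jv$ over $(0,T)$ with weight $e^{-a_js}$ lies in $G_j$. A barycenter lies in the relative interior of the convex hull of the support of its measure. Hence (C1) gives $v(s)\in G$ for a.e. $s<T$.

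By (3.5) and Lemma 2.2, $X(t)\in\operatorname{ri}\Phi(t)G$ for $t$ near $T$. By Proposition 2.1(iv), we also have $|z(t)|=\rho_x(t)$ for all such $t$. Then (2.2), (C1) and (3.4) give $G\subset F(z(t))$.

Put $y(\tau)=z(T-\tau)$. For small $\tau$, the inclusion just proved gives $Py=0$, while $y'=v(T-\tau)-Dy$. Applying $I-P$ gives (1.4). Applying $P$ gives $v(T-\tau)=w+PDy(\tau)$ a.e. By continuity, $w+PDy(\tau)\in G$ for all small $\tau$.

*Step 3. (a) and (b) imply (LT).* Let $x\ne0$ and $T=V_0(x)$. By (C1), $x\in\operatorname{ri}\Phi(T)G$ for some proper face $G$. Let $y$ solve (1.4). For $t_0$ close to $T$, define
$$v(t)=w+PDy(T-t)\in G\quad(t_0<t<T),\qquad g=\int_{t_0}^Te^{-Ds}v(s)\,ds .$$
By (3.5) and Lemma 2.2, $x-g\in\Phi(t_0)G$. On $(0,t_0)$ use the constant control $\Phi(t_0)^{-1}(x-g)\in G$. Then $z(T)=0$, and therefore $z(t)=y(T-t)$ on $(t_0,T)$.

On this interval $X(t)\in\Phi(t)G\subset\Phi(t)F(z(t))$. By (2.2) and (3.4), $|z(t)|=\rho_x(t)$ there. Hence $v$ is optimal for every $\varepsilon$ below the positive number $\min_{[0,t_0]}\rho_x$. ∎

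**Lemma 3.4.** *Under either (i) or (iii) of Theorem 1.1, the system is split with $S^\top=-S$ and $D^\top=D$.*

*Proof.* Under (i), Theorem 1.2 gives a splitting with $S^\top=-S$. Under (iii), this follows from Lemmas 3.2 and 3.3, and from Lemma 2.5 applied to $\mathcal C(1)$. It suffices to prove
$$\Pi_i\Pi_j^\top=0\qquad\text{for }i>j.\tag{3.6}$$
Indeed, transposition extends (3.6) to all $i\ne j$. Then $\Pi_j=\Pi_j\sum_i\Pi_i^\top=\Pi_j\Pi_j^\top$ is symmetric.

*Step 1. (iii) implies (3.6).* By Lemma 3.3 and (C2), the space $W_j$ is spanned by regular normals $p$ of $\mathcal C(1)$. By (3.4), each of them is a regular normal of every $\mathcal C(T)$. Lemma 2.3(iii) shows that $\phi_j(T)J(p)p/|p|^2\in\mathcal C(T)$. Hence
$$\frac{\phi_j(T)}{\phi_i(T)}\,\frac{J(p)}{|p|^2}\,\Pi_ip\in K_i\qquad\text{for all }T>0 .$$
Since $a_j<a_i\le0$, the first factor tends to infinity with $T$. Therefore $\Pi_ip=0$.

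*Step 2. (i) implies (3.6).* Take $A=D$. Let $j<\ell$, so that $a_j<0$. Let $0\ne\nu\in W_j$, and put $\gamma(t)=e^{Dt}\nu$. Since $\langle D\nu,\nu\rangle=a_j|\nu|^2<0$, the function $|\gamma|$ is strictly decreasing on $[-2\delta,2\delta]$ for small $\delta>0$.

Start from $x=R\gamma(-2\delta)$ with the control $v_R$ given by (GT). As $R\to\infty$, we have $z_R(t)/R\to\gamma(t-2\delta)$ uniformly on $[0,4\delta]$. The optimal times $t_\pm$ for the tolerances $R|\gamma(\pm\delta)|$ are the first hitting times of $z_R$. Hence $t_\pm\to2\delta\pm\delta$ and $z_R(t_\pm)/R\to\gamma(\pm\delta)$.

By Proposition 2.1(ii), (2.2) and (3.4),
$$v_R(s)\in F(z_R(t_-))\cap F(z_R(t_+))\qquad\text{for a.e. }s<t_- .$$
Since $K$ is compact, it follows that $F(\gamma(-\delta))\cap F(\gamma(\delta))\neq\emptyset$.

Let $i\ne j$ and $d=\Pi_i^\top D\nu$. Then $\Pi_i^\top\gamma(\pm\delta)=\pm\delta d+o(\delta)$. Taking components in $K_i$ and letting $\delta\downarrow0$, we get $F_{K_i}(d)\cap F_{K_i}(-d)\ne\emptyset$. So $\langle d,\cdot\rangle$ is constant on $K_i$, and $d\perp E_i$. Since $d\in W_i$ is also orthogonal to the other eigenspaces of $D$, we have $d=0$.

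Thus $D\nu\in W_j$. The vector $D\nu-a_j\nu$ is also orthogonal to $W_j$, because $D^\top=a_jI$ there. Hence $D\nu=a_j\nu$. So $W_j\subset E_j$, which gives (3.6). ∎

**Lemma 3.5.** *Assume (ii) of Theorem 1.1. Let $\zeta_j$ solve (2.3) for $K_j$ with initial value $\Pi_jx$, and let $-w_j$ be its right derivative. Then*
$$z(t)=e^{At}\sum_j\zeta_j(\phi_j(t)),\qquad v(t)=e^{St}\sum_jw_j(\phi_j(t))\tag{3.7}$$
*solve (1.2), and $|z(t)|=\rho_x(t)$ for all $t\ge0$. In particular, (GT) holds.*

*Proof.* Normality gives $DS=SD$, so the system is split. By (1.3), $v(t)\in K$, and differentiation gives $\dot z=Az-v$. By (3.4),
$$e^{At}(x-\mathcal C(t))=e^{St}\sum_je^{a_jt}\big(\Pi_jx-\phi_j(t)K_j\big).$$
The summands lie in orthogonal subspaces, and $e^{St}$ is an isometry. By Lemma 2.3(i), $z(t)$ is the nearest point of this set. Proposition 2.1(iii) gives (GT). ∎

**Proof of Theorem 1.1.** Let $C=\sum_jC_j$ be a sum of bodies in mutually orthogonal subspaces. The nearest point of $F_C(p)$ is $w=\sum_jw_j$, where $w_j$ is the nearest point of $F_{C_j}(p)$. Here $w_j=0$ if $p\perp C_j$. Moreover,
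$$h_C(w)-|w|^2=\sum_j\big(h_{C_j}(w_j)-|w_j|^2\big),$$
and every term on the right is nonnegative. So $C$ is self-centered if and only if every $C_j$ is.

Assume (ii). Lemma 3.5 gives (i), and the observation above, applied to $\mathcal C(T)=\sum_j\phi_j(T)K_j$, gives (iii).

Assume (i) or (iii). By Lemma 3.4, $A$ is normal and (1.3) holds with orthogonal $E_j$. Under (i), $K$ is self-centered by Theorem 1.2. Under (iii), $\mathcal C(1)$ is self-centered. In both cases every $K_j$ is self-centered, which proves (ii). ∎

## 4. Proofs of the corollaries

*Proof of Corollary 1.3.* By Lemma 2.3(i), the $j$th component of $z$ in (3.7) first vanishes when $\phi_j(t)=\|x_j\|_{K_j}$. Since $\phi_j'=1-a_j\phi_j$, the formula for $V_0$ follows.

We have $F(z(t))=e^{St}\sum_jF_{K_j}(\zeta_j(\phi_j(t)))$, and the nearest point of this face is $v(t)$. By Lemma 2.3(ii), $w_j$ jumps at most $\dim E_j$ times, counting its jump to zero. At least one jump occurs at time $V_0(x)$, which leaves at most $n-1$ before it.

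While $z\neq0$, we have $\frac12\frac d{dt}|z|^2=\langle Dz,z\rangle-J(z)<0$. So every $t\in(0,V_0(x))$ is the optimal time for some tolerance. Any control that serves all tolerances must be at the nearest point $z(t)$ at each such time. This proves uniqueness. ∎

*Proof of Corollary 1.4.* In case (i), condition (a) of Theorem 1.2 forces $\ell=1$. It is then the stated condition, and it implies (ii) of Theorem 1.1.

In case (ii), assume (LT). Then $B$ is onto, so $K$ inherits smoothness or strict convexity from $U$. A nontrivial product has neither property, so part (i) applies.

If $K$ is smooth, every nonzero vector is a regular normal, and Lemma 2.3(iii) applies to it. If $K$ is strictly convex, every boundary point is an exposed face and hence a foot. In both cases every nonzero vector is a positive multiple of a foot. Since $n\ge2$, Lemma 2.4 shows that $J(p)/|p|$ is constant. So $K$ is a centered ball. The converse follows from Theorem 1.1. ∎

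*Proof of Corollary 1.5.* Here $K=B[-1,1]^n$, which is a body exactly when $B$ is invertible. By Theorem 1.2 we may assume this. Put $\Gamma=B^\top B$.

*Step 1. The splitting.* The polytope $K$ has finitely many linear automorphisms, so (1.3) forces $S=0$. Every edge of a product is parallel to one factor, so in a split system each column of $B$ is an eigenvector of $A$. Conversely, if $B^{-1}AB$ is diagonal, grouping the columns by eigenvalue gives a splitting with $D=A$.

*Step 2. $K$ is self-centered if and only if $\Gamma$ is diagonally dominant.* The case $n=1$ is trivial. Consider the edge on which $u_i=\sigma_i\in\{\pm1\}$ for $i\ne k$. The nearest point $Bu$ of its affine hull has
$$u_k=-\Gamma_{kk}^{-1}\sum_{i\ne k}\Gamma_{ki}\sigma_i .$$
If $K$ is self-centered, Lemma 2.3(iii) gives $|u_k|\le1$ for all choices of signs. This is diagonal dominance.

For the converse, which is known from [4], let $Bu$ be the nearest point of a proper face. If $|u_k|<1$, then $(\Gamma u)_k=0$ by minimality. If $|u_k|=1$, then
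$$u_k(\Gamma u)_k\ge\Gamma_{kk}-\sum_{i\ne k}|\Gamma_{ki}|\ge0 .\tag{4.1}$$
Hence $J(Bu)=\sum_k|(\Gamma u)_k|=\langle u,\Gamma u\rangle=|Bu|^2$, so $Bu$ is a foot.

Steps 1 and 2, with Theorems 1.1 and 1.2, prove (i) and (iii).

*Step 3. Strict dominance implies condition (b).* Let $w=Bu$ be the nearest point of a proper face $G$. If a coordinate $u_k$ that is free on $G$ had modulus one, the strict form of (4.1) would allow us to decrease $|Bu|$ within $G$. Hence $w\in\operatorname{ri}G$, and $w+PDy(\tau)\in G$ for small $\tau$.

The point $w$ is also the nearest point of the face $F(w)$, so it lies in $\operatorname{ri}F(w)$. By (C1), $F(w)=G$. Since $K$ is a polytope and $y(\tau)/\tau\to w$, we have $F(y(\tau))\subset G$ for small $\tau>0$. By (1.4), $Py(\tau)=0$, so $\langle y(\tau),\cdot\rangle$ is constant on $G$. Thus $F(y(\tau))=G$, and Theorem 1.2 gives (ii). ∎

## 5. Illustrations

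**1. Changing the constraint restores truncation.** The pairs $A=0$, $B=\operatorname{diag}(1,2)$ and $A=\operatorname{diag}(0,-2)$, $B=I_2$ are the two examples in [6] in which one isotropy condition is violated. With $U=[-1,1]^2$ in place of the disc, both have (GT) by Corollary 1.5.

**2. Rotation without radiality.** On $k\times k$ matrices with the Frobenius norm, where $k\ge2$, consider
$$\dot Z=aZ+\Omega_1Z+Z\Omega_2-V,\qquad\|V\|_{\mathrm{op}}\le1,$$
with $a\le0$ and $\Omega_1,\Omega_2$ skew-symmetric. Here $J$ is the nuclear norm. Let $Z=Q_1\Sigma Q_2^\top$ be a reduced singular value decomposition of rank $r\geq1$. The nearest point of $F(Z)$ is $Q_1Q_2^\top$, and $J(Q_1Q_2^\top)=r=|Q_1Q_2^\top|^2$. So $K$ is self-centered. It is also invariant under $Z\mapsto e^{\Omega_1t}Ze^{\Omega_2t}$, and therefore (GT) holds. The minimum time is a strictly increasing function of the operator norm, so it is not radial.

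**3. Local but not global truncation.** Let $U=[-1,1]^2$ and
$$A=\begin{pmatrix}0&-1\\0&-2\end{pmatrix},\qquad B=\begin{pmatrix}2&1\\0&2\end{pmatrix},\qquad B^\top B=\begin{pmatrix}4&2\\2&5\end{pmatrix}.$$
Then $B^{-1}AB=\operatorname{diag}(0,-2)$ and $A\neq A^\top$. By Corollary 1.5, (LT) holds and (GT) fails.

For the edge $G=[-1,3]\times\{2\}$ of $K$, equation (1.4) gives $y(\tau)=(0,\eta)$ with $\eta=e^{2\tau}-1$. The control that keeps the state on this axis is $(-\eta,2)$, which belongs to $G$ only while $\eta\le1$. Thus the control can cancel the sideways drift near the origin, but not far from it.

**4. Condition (b) is not redundant.** Let $U=[-1,1]^2$ and
$$A=\begin{pmatrix}0&-1\\0&-1\end{pmatrix},\qquad B=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$
Then $B^{-1}AB$ is diagonal and $B^\top B$ is diagonally dominant, so condition (a) holds. For the edge $G=[0,2]\times\{1\}$, we find $w+PDy(\tau)=(1-e^\tau,1)\notin G$ for all $\tau>0$. Hence (LT) fails, and strictness cannot be dropped from Corollary 1.5(ii).
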